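\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\def\RR{\mathbb{R}}
\def\sumin{\sum_{i=1}^n}
\def\sumjm{\sum_{j=1}^m}
\def\ge{\geqslant}
\def\le{\leqslant}

\title[A sum form functional equation]{A short solution of a sum form functional equation on a closed domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the theorem of P.~Nath and D.K.~Singh that lists all mappings $h,k_1,\ldots,k_m:[0,1]\to\RR$ such that
\[
\sumin\sumjm h(p_iq_j)=\sumin h(p_i)+\sumjm k_j(q_j)+\lambda\sumin h(p_i)\sumjm k_j(q_j)
\]
for every pair of probability distributions $(p_1,\ldots,p_n)$, $(q_1,\ldots,q_m)$, zero entries allowed. The integers $n,m\ge 3$ and the real number $\lambda\neq 0$ are fixed, and no regularity is assumed. The proof defines the multiplicative part of a solution explicitly, as a normalized Cauchy difference.
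\end{abstract}

\maketitle

\section{Introduction}

Throughout, $\RR$ is the real line, $I=[0,1]$, and
\begin{gather*}
\Gamma_k=\{(p_1,\ldots,p_k)\in I^k: p_1+\cdots+p_k=1\},\\
\Delta=\{(x,y)\in I^2:x+y\le 1\}.
\end{gather*}
We fix integers $n\ge 3$, $m\ge 3$ and a real number $\lambda\ne0$. Equations in the $p_i$ and $q_j$ are required to hold for all $P=(p_1,\ldots,p_n)\in\Gamma_n$ and $Q=(q_1,\ldots,q_m)\in\Gamma_m$.

We call $A:\RR\to\RR$ \emph{additive} if $A(x+y)=A(x)+A(y)$ for all real $x,y$. A mapping $I\to\RR$ is \emph{additive on $I$} if it obeys this identity on $\Delta$. We call $M:I\to\RR$ \emph{multiplicative} if $M(0)=0$, $M(1)=1$ and $M(xy)=M(x)M(y)$ for $0<x,y<1$, and hence for all $x,y\in I$.

The characterization of the Havrda--Charv\'at entropy of degree $\alpha\neq1$ \cite{HC} leads, with $\lambda=2^{1-\alpha}-1$, to the equation of Behara and Nath \cite{BN},
\begin{equation}\label{eq:BN}
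\sumin\sumjm h(p_iq_j)=\sumin h(p_i)+\sumjm h(q_j)+\lambda\sumin h(p_i)\sumjm h(q_j).
\end{equation}
Its general solution is due to Losonczi and Maksa \cite{LM}; see also Maksa \cite{M} and the survey \cite[Section 2.2]{GM}. Nath and Singh solved a version with three unknown mappings in \cite{NS06}. In \cite{NS} they solved
\begin{equation}\label{eq:h}
\sumin\sumjm h(p_iq_j)=\sumin h(p_i)+\sumjm k_j(q_j)+\lambda\sumin h(p_i)\sumjm k_j(q_j)
\end{equation}
for $h,k_1,\ldots,k_m:I\to\RR$. As they report, Kannappan and Sahoo \cite{KS} had treated \eqref{eq:h} on the open domain, and Losonczi \cite{L} had found the measurable solutions of a more general equation. The customary substitution
\begin{equation}\label{eq:sub}
f(x)=x+\lambda h(x),\qquad g_j(x)=x+\lambda k_j(x)
\end{equation}
turns \eqref{eq:h} into
\begin{equation}\label{eq:f}
\sumin\sumjm f(p_iq_j)=\sumin f(p_i)\sumjm g_j(q_j).
\end{equation}

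Our purpose is to give a simpler proof of the results of \cite{NS}. The proof given there builds on the methods of \cite{L,LM} and passes through the auxiliary equation
\begin{equation}\label{eq:phi}
\sumin\sumjm \varphi(p_iq_j)=\sumin \varphi(p_i)\Big[\sumjm \varphi(q_j)+m(n-1)\varphi(0)\Big].
\end{equation}
It introduces a family of additive mappings indexed by $\Gamma_n$ and determines this family by a symmetry argument with a third distribution. This yields a candidate $M$ for the multiplicative part. Two arguments by contradiction then eliminate $\varphi(0)$ and the biadditive error $M(xy)-M(x)M(y)$.

The proof below needs none of these steps. Unless $f-f(0)$ is additive on $I$, we define at the outset
\begin{equation}\label{eq:M}
M(x)=\frac{f(ux+vx)-f(ux)-f(vx)+f(0)}{f(u+v)-f(u)-f(v)+f(0)},
\end{equation}
where $(u,v)\in\Delta$ is any point at which the denominator is not zero. The difference operator in the numerator annihilates additive mappings and constants, and it commutes with dilations. Applied in the variable $p$, it identifies $\sum_j g_j(q_j)$ with $\sum_j M(q_j)$. Applied in the variable $q$, it shows that $M$ is multiplicative.

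Cauchy differences are a standard tool in this subject; see Jessen, Karpf and Thorup \cite{JKT} and \cite[Section 2]{GM}. Here they take the place of differentiation, which Enciso and Tempesta \cite{ET} apply to related identities under smoothness assumptions. The substitution $P=(1,0,\ldots,0)$ and the use of Result~\ref{res} with one distribution held fixed are taken from \cite{NS}. The contribution of this paper is the argument based on \eqref{eq:M}, which is Case~2 in Section~3.

\section{A preliminary result}

We need one elementary fact. It is due to Losonczi \cite{L}, and to Losonczi and Maksa \cite{LM} when the $\psi_j$ coincide. It relies on the theorem of Dar\'oczy and Losonczi \cite{DL} that a mapping $\psi$ additive on $I$ extends to an additive $A:\RR\to\RR$. We include both proofs for completeness.

To obtain the extension, put $A(N+x)=N\psi(1)+\psi(x)$ for integers $N$ and $0\le x<1$. Then $A=\psi$ on $I$. Additivity needs checking only when two fractional parts satisfy $x+y\ge1$, and in that case
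\[
\psi(x)+\psi(y)=\psi(x)+\psi(1-x)+\psi(x+y-1)=\psi(1)+\psi(x+y-1).
\]

\begin{result}\label{res}
Let $k\ge3$, $\gamma\in\RR$, and let $\psi_1,\ldots,\psi_k:I\to\RR$ satisfy $\sum_{j=1}^k\psi_j(x_j)=\gamma$ on $\Gamma_k$. Then there is an additive $A:\RR\to\RR$ such that
\[
\psi_j(x)=A(x)+\psi_j(0)\quad(x\in I,\ 1\le j\le k),\qquad A(1)=\gamma-\sum_{j=1}^k\psi_j(0).
\]
\end{result}

\begin{proof}
After subtracting constants, we may assume that every $\psi_j(0)$ is zero. Let $i\ne j$ and $(x,y)\in\Delta$. Compare two distributions that have $x,y$ and $x+y,0$, respectively, in positions $i,j$, and have $1-x-y$ in the same third position. This gives
\[
\psi_i(x)+\psi_j(y)=\psi_i(x+y).
\]
Taking $x=0$ shows that all the $\psi_j$ are equal. They are therefore additive on $I$, and we let $A$ be an additive extension. The distribution $(1,0,\ldots,0)$ gives the value of $A(1)$.
\end{proof}

\section{The functional equation (\ref{eq:f})}

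The following is Theorem~2 of \cite{NS}, together with its converse.

\begin{theorem}\label{thm:f}
Fix $n,m\ge3$. Given $f,g_1,\ldots,g_m:I\to\RR$, put $c=f(1)+(n-1)f(0)$. Equation \eqref{eq:f} holds on $\Gamma_n\times\Gamma_m$ if and only if one of the following representations is valid for all $x\in I$ and $j=1,\ldots,m$:
\begin{equation}\label{s1}
f(x)=b(x),\qquad b(1)=0,\qquad g_j\ \text{arbitrary};
\end{equation}
or $c\neq0$ and
\begin{equation}\label{s2}
\left.\begin{aligned}
f(x)&=c\,a(x)+f(0),& a(1)&=1-\frac{nf(0)}{c},\\
g_j(x)&=a(x)+A^*(x)+g_j(0),\quad& A^*(1)&=\frac{nmf(0)}{c}-\sumjm g_j(0);
\end{aligned}\right\}
\end{equation}
or $f(1)\ne0$ and
\begin{equation}\label{s3}
\left.\begin{aligned}
f(x)&=f(1)[M(x)-B(x)],& B(1)&=0,\\
g_j(x)&=M(x)-B(x)+A^*(x)+g_j(0),& A^*(1)&=-\sumjm g_j(0).
\end{aligned}\right\}
\end{equation}
Here $a,b,A^*,B:\RR\to\RR$ are additive and $M:I\to\RR$ is multiplicative.
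\end{theorem}

\begin{proof}
Each representation gives a solution: the two sides of \eqref{eq:f} both equal $0$ for \eqref{s1}, $c\,a(1)+nmf(0)$ for \eqref{s2}, and $f(1)\sum_i M(p_i)\sum_j M(q_j)$ for \eqref{s3}.

Now assume \eqref{eq:f}, and write $G(Q)=\sumjm g_j(q_j)$.

\medskip
\emph{Case 1. $f-f(0)$ is additive on $I$.}

Let $b$ be an additive extension of $f-f(0)$. Then $\sum_i f(p_i)=b(1)+nf(0)=c$, and \eqref{eq:f} reads
\[
b(1)+nmf(0)=c\,G(Q).
\]
If $c=0$, then $b(1)+nf(0)=0=b(1)+nmf(0)$. Hence $f(0)=b(1)=0$, and \eqref{s1} holds. If $c\ne0$, put $a=b/c$. Then $a(1)=1-nf(0)/c$ and $\sum_j[g_j(q_j)-a(q_j)]=nmf(0)/c$, so Result~\ref{res} gives \eqref{s2}.

\medskip
\emph{Case 2. $f-f(0)$ is not additive on $I$.}

Choose $(u,v)\in\Delta$ with $d=f(u+v)-f(u)-f(v)+f(0)\ne0$. For any $\psi:I\to\RR$, define $D\psi:I\to\RR$ by
\[
(D\psi)(x)=\frac{\psi(ux+vx)-\psi(ux)-\psi(vx)+\psi(0)}{d}.
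\]
The operator $D$ is linear, and for $t\in I$ it sends $x\mapsto\psi(tx)$ to $x\mapsto(D\psi)(tx)$. It annihilates constants and additive mappings. By Result~\ref{res}, therefore, for every $k\ge 3$,
\begin{equation}\label{eq:kill}
\sum_{i=1}^k\psi(x_i)=0\ \text{ on }\Gamma_k\qquad\Longrightarrow\qquad D\psi=0.
\end{equation}
Put $M=Df$, so that $M(0)=0$ and $M(1)=1$.

Fix $Q$. By \eqref{eq:f}, we may apply \eqref{eq:kill} with $k=n$ to $\psi(x)=\sum_j f(xq_j)-f(x)G(Q)$. We obtain
\begin{equation}\label{eq:eig}
\sumjm M(xq_j)=M(x)\,G(Q)\qquad(x\in I,\ Q\in\Gamma_m).
\end{equation}
At $x=1$ this says that
\begin{equation}\label{eq:G}
G(Q)=\sumjm M(q_j).
\end{equation}

With $P=(1,0,\ldots,0)$, equation \eqref{eq:f} now becomes
\[
\sumjm f(q_j)+m(n-1)f(0)=c\sumjm M(q_j).
\]
The choice $Q=(1,0,\ldots,0)$ gives $f(1)+(nm-1)f(0)=c$. By the definition of $c$, this forces $f(0)=0$ and $c=f(1)$. Thus $\sum_j[f(q_j)-cM(q_j)]=0$ on $\Gamma_m$, and Result~\ref{res} provides an additive $b$ with
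\begin{equation}\label{eq:fM}
f=cM+b\ \text{ on } I,\qquad b(1)=0.
\end{equation}
Applying $D$ to \eqref{eq:fM}, we get $M=c\,DM$. In particular $c\ne0$, since $M(1)=1$.

Next fix $x\in I$. By \eqref{eq:eig} and \eqref{eq:G}, we may apply \eqref{eq:kill} with $k=m$ to $\psi(y)=M(xy)-M(x)M(y)$. This gives $(DM)(xy)=M(x)(DM)(y)$, and multiplication by $c$ yields
\[
M(xy)=M(x)M(y)\qquad(x,y\in I).
\]
So $M$ is multiplicative.

Finally, put $B=-b/c$. Then \eqref{eq:fM} is the first line of \eqref{s3}. By \eqref{eq:G} and $B(1)=0$, we have $\sum_j[g_j(q_j)-M(q_j)+B(q_j)]=0$ on $\Gamma_m$, and Result~\ref{res} gives the second line.
\end{proof}

\begin{remark}
Theorem~1 of \cite{NS}, which solves \eqref{eq:phi}, follows by taking $f=\varphi$ and $g_j=\varphi+(n-1)\varphi(0)$. In cases \eqref{s1} and \eqref{s2} we have $\varphi=b+\varphi(0)$ with $b$ additive, and \eqref{eq:phi} reads
\[
(c-1)[b(1)+nm\varphi(0)]=0,\qquad c=b(1)+n\varphi(0).
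\]
So $b(1)=-nm\varphi(0)$ if $c\ne1$, and $b(1)=1-n\varphi(0)$ if $c=1$. In case \eqref{s3} we have $\varphi(0)=0$, and \eqref{eq:phi} with $p_1=q_1=1$ gives $\varphi(1)=\varphi(1)^2$. Hence $\varphi(1)=1$ and $\varphi=M-B$ with $B(1)=0$.
\end{remark}

\section{The functional equation (\ref{eq:h})}

Undoing the substitution \eqref{eq:sub} gives the main result of \cite{NS}, its Theorem~3, again with the converse.

\begin{theorem}\label{thm:h}
Fix $n,m\ge3$ and a real $\lambda\ne0$. Given $h,k_1,\ldots,k_m:I\to\RR$, put $c=\lambda[h(1)+(n-1)h(0)]+1$. Equation \eqref{eq:h} holds on $\Gamma_n\times\Gamma_m$ if and only if one of the following representations is valid for all $x\in I$ and $j=1,\ldots,m$:
\begin{equation}\label{t1}
h(x)=\frac1\lambda[b(x)-x],\qquad b(1)=0,\qquad k_j\ \text{arbitrary};
\end{equation}
or $c\ne0$ and
\begin{equation}\label{t2}
\left.\begin{aligned}
h(x)&=\frac1\lambda\,[c\,a(x)+\lambda h(0)-x],\\
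k_j(x)&=\frac1\lambda\,[a(x)+A^*(x)+\lambda k_j(0)-x],\\
a(1)&=1-\frac{n\lambda h(0)}{c},\qquad
A^*(1)=\frac{nm\lambda h(0)}{c}-\lambda\sumjm k_j(0);
\end{aligned}\right\}
\end{equation}
or $\lambda h(1)+1\ne0$ and
\begin{equation}\label{t3}
\left.\begin{aligned}
h(x)&=\frac1\lambda\,\big\{[\lambda h(1)+1][M(x)-B(x)]-x\big\},\\
k_j(x)&=\frac1\lambda\,[M(x)-B(x)+A^*(x)+\lambda k_j(0)-x],\\
B(1)&=0,\qquad A^*(1)=-\lambda\sumjm k_j(0).
\end{aligned}\right\}
\end{equation}
Here $a,b,A^*,B:\RR\to\RR$ are additive and $M:I\to\RR$ is multiplicative.
\end{theorem}

\begin{proof}
Multiplying \eqref{eq:h} by $\lambda$ and adding $1$ gives the equivalent equation
\[
1+\lambda\sumin\sumjm h(p_iq_j)=\Big[1+\lambda\sumin h(p_i)\Big]\Big[1+\lambda\sumjm k_j(q_j)\Big].
\]
Since $\sum_i p_i=\sum_j q_j=\sum_{i,j}p_iq_j=1$, this is \eqref{eq:f} for the mappings \eqref{eq:sub}. They satisfy $f(0)=\lambda h(0)$, $f(1)=\lambda h(1)+1$ and $g_j(0)=\lambda k_j(0)$, so $c$ has the same value as in Theorem~\ref{thm:f}. Under \eqref{eq:sub}, the representations \eqref{s1}, \eqref{s2} and \eqref{s3} are exactly \eqref{t1}, \eqref{t2} and \eqref{t3}.
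\end{proof}

\begin{thebibliography}{99}

\bibitem{BN}
\textbf{M. Behara and P. Nath.}
Additive and non-additive entropies of finite measurable partitions,
\emph{Probability and Information Theory II}, Lecture Notes in Math. 296, Springer, 1973, 102--138.

\bibitem{DL}
\textbf{Z. Dar\'oczy and L. Losonczi.}
\"Uber die Erweiterung der auf einer Punktmenge additiven Funktionen,
\emph{Publ. Math. Debrecen}, 14 (1967), 239--245.

\bibitem{ET}
\textbf{A. Enciso and P. Tempesta.}
Uniqueness and characterization theorems for generalized entropies,
arXiv:1702.01336 (2017).

\bibitem{GM}
\textbf{E. Gselmann and Gy. Maksa.}
Some functional equations related to the characterizations of information measures and their stability,
arXiv:1307.0816 (2013).

\bibitem{HC}
\textbf{J. Havrda and F. Charv\'at.}
Quantification method of classification processes. Concept of structural $\alpha$-entropy,
\emph{Kybernetika}, 3 (1967), 30--35.

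\bibitem{JKT}
\textbf{B. Jessen, J. Karpf and A. Thorup.}
Some functional equations in groups and rings,
\emph{Math. Scand.}, 22 (1968), 257--265.

\bibitem{KS}
\textbf{Pl. Kannappan and P.K. Sahoo.}
On the general solution of a functional equation connected to sum form information measures on open domain, VI,
\emph{Radovi Matemati\v{c}ki}, 8 (1992), 231--239.

\bibitem{L}
\textbf{L. Losonczi.}
Functional equations of sum form,
\emph{Publ. Math. Debrecen}, 32 (1985), 57--71.

\bibitem{LM}
\textbf{L. Losonczi and Gy. Maksa.}
On some functional equations of the information theory,
\emph{Acta Math. Acad. Sci. Hungar.}, 39 (1982), 73--82.

\bibitem{M}
\textbf{Gy. Maksa.}
The general solution of a functional equation arising in information theory,
\emph{Acta Math. Hungar.}, 49 (1987), 213--217.

\bibitem{NS06}
\textbf{P. Nath and D.K. Singh.}
On a multiplicative type sum form functional equation and its role in information theory,
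\emph{Appl. Math.}, 51 (2006), 495--516.

\bibitem{NS}
\textbf{P. Nath and D.K. Singh.}
A sum form functional equation on a closed domain and its role in information theory,
arXiv:1508.05910 (2015).

\end{thebibliography}
\end{document}
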